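# Bounding Financial Systemic Risk without the Network — Convex Duality and the Market Liquidity Effect

Claude

*Autonomous unpublished manuscript*

**Abstract**

Stress tests usually observe each bank's total interbank assets and liabilities, but not who owes whom. We determine how far the unknown network can move the outcome in the fire-sale clearing model of Chen, Liu and Yao, assuming proportional repayment and some external debt at every bank. Fix a shock, an asset price, and a risk statistic that is a sum of 1-Lipschitz functions of the banks' interbank losses. We prove that its maximum over all consistent networks is given by a minimization over one convex function of one variable, up to an additive error of $43\kappa\Delta$. Here $\Delta$ is the largest interbank position of a single bank and $\kappa$ bounds the network multiplier. The error does not depend on the number of banks, and its order in $\Delta$ is optimal. For a continuous, positive and strictly decreasing inverse demand function, we deduce which fire-sale prices the data allow and the least intervention that rules out a crash in every consistent network, up to the same error in cash. A multivariate formula, with a larger error, treats the maximal equilibrium and expected losses. For any fixed number of scenarios we give a polynomial-time additive approximation scheme. With unrestricted scenario lists there is none unless P = NP.

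**Keywords:** Systemic risk, network uncertainty, fire sales, convex order, robust optimization

## 1 Introduction

Distress travels between banks through unpaid debts and through the prices of the assets they are forced to sell. Chen, Liu and Yao [8] combine the two channels in one clearing model, compute its maximal equilibrium, and describe the amplification by a network multiplier and a liquidity amplifier. All these quantities require the matrix of bilateral liabilities. Their European data, like most public data, contain only totals for each bank. They therefore reconstruct three networks, and find that liquidity matters more than the choice among the three.

Three reconstructions cannot show what the remaining networks would do, and [8] names the treatment of an uncertain liability matrix as its first open direction. The problem is nonconvex, because unknown exposures multiply endogenous recovery rates. Fire sales add a second difficulty. A network can have several equilibria, so asking whether some network makes a crash *possible* differs from asking whether some network makes it *unavoidable*. This paper addresses both questions.

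### 1.1 Contribution of the Current Paper

Throughout, repayment is proportional, every bank has external debt, and the risk statistic is additive over banks and Lipschitz in their losses. Total shortfall, losses to outside creditors and cash raised by forced sales all qualify. Default counts do not.

Our main result, Theorem 3, removes the network from the problem. Each convex function $\psi$ on $[0,1]$ gives a bound that holds for every consistent network and is evaluated one bank at a time. For a given shock and price, the best of these bounds is attained by an actual network, without self-loans, up to $43\kappa\Delta$. The statistic can be of order $n\Delta$ in a system of $n$ banks, so the formula is asymptotically exact for large systems of small banks with bounded $\kappa$. The network and the certificate are found in polynomial time. An error of order $\Delta$ is unavoidable for this formula, and the exact optimum is NP-hard to compute.

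We then let the price adjust, under a continuous, positive and strictly decreasing inverse demand function. Uniqueness of equilibrium is not assumed. Theorem 7 describes the prices that are equilibria of some consistent network. Theorem 8 identifies the least cost of defending a price target against all these networks. It also shows that asset purchases alone achieve this cost when capital injections are available.

The maximal equilibrium requires more, since one network must block all high prices at once. Theorem 10 and Corollary 11 handle it by a potential of several variables. The error of this formula is larger, but it still vanishes relative to the size of the system as banks become small and $\kappa$ stays bounded. Theorem 10 also gives an additive approximation scheme for a fixed number of scenarios and arbitrary bank sizes. Proposition 12 shows that the restriction on the scenarios cannot simply be dropped.

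### 1.2 Related Literature

The model descends from Eisenberg and Noe [12] and Cifuentes, Ferrucci and Shin [9]. Amini, Filipović and Minca [2] prove uniqueness when sale proceeds increase with the quantity sold.

One response to missing exposures is to reconstruct or sample them; see Upper and Worms [21], Anand, Craig and von Peter [3], and Gandy and Veraart [14]. Feinstein et al. [13] study perturbations of a reference network. Capponi, Chen and Yao [7] compare given networks by majorization. Glasserman and Young [15] bound contagion using only bank-level data. A bound of their type arises below from a linear $\psi$, and linear functions are not enough for sharpness.

The closest works optimize over networks. Hu, Mitchell and Tompaidis [17] introduce the network with the worst expected losses for given totals, provide an algorithm for it, and find it to be sparse. Ahn, Chen and Kim [1] obtain worst-case default probabilities of a specified group of banks under partial network information. Diem, Pichler and Thurner [10] minimize a DebtRank-based measure by mixed-integer programming. The recent work of Calafiore, Della Rossa and Proskurnikov [6] takes the worst shock for a known network. To our knowledge, this literature has no formula for the extreme values with an error independent of $n$, no polynomial-time method with a global error guarantee, and no treatment of multiple fire-sale equilibria under network uncertainty.

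Our tools have known origins. The link between averaging and convex order is classical [20], and convex multipliers for such constraints are familiar from Bayesian persuasion [11]. Lemma 14 is a finite case of weak transport duality [16]. Shapley–Folkman estimates of duality gaps go back to Aubin and Ekeland [4]. They grow with the number of coupling constraints, which is infinite here. We avoid this by applying the rounding method of Beck and Fiala [5] across dyadic scales.

### 1.3 Paper Organization

Section 2 establishes the duality at a fixed price. Section 3 adds the market and the intervention policies. Section 4 treats several scenarios and the maximal equilibrium, and Section 5 concludes. Proofs are in the appendix.

## 2 Basic Model: Clearing over an Unknown Network

### 2.1 Notations

We write $x\wedge y$ and $x\vee y$ for the minimum and maximum, $x^+=x\vee0$, and $|k|$ for the sum of the entries of a nonnegative vector $k$. Statements about running time assume rational data and statistics that can be evaluated at rational points in polynomial time.

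### 2.2 Clearing in Terms of Loss Rates

There are $n$ banks. Bank $i$ owes $b_i$ to outside creditors, has liquid resources $\alpha_i$ after the shock, and holds $\bar s_i\ge0$ units of an illiquid security. We observe its interbank liabilities $l_i$ and interbank assets $a_i$, and put $\ell_i=l_i+b_i$. The networks consistent with the data form the polytope

$$
\mathcal L=\Big\{L\ge0:\ L_{ii}=0,\ \ \sum_jL_{ij}=l_i,\ \ \sum_iL_{ij}=a_j\Big\}.
$$

**Assumption 1.** The set $\mathcal L$ is nonempty, $T:=\sum_il_i>0$, and $b_i>0$, $\alpha_i\ge0$ for all $i$.

Define

$$
\Delta=\max_i(a_i\vee l_i),\qquad \rho=\max_i\,l_i/\ell_i<1,\qquad \kappa=1/(1-\rho).
$$

The number $\kappa$ bounds the row sums of the network multiplier $(I-P_{\mathcal D})^{-1}$ of [8], for every network and default set. It is at most 2 if no bank owes more than half of its debt to other banks.

Fix a security price $q\in(0,1]$. The repayments satisfy $x_i=\ell_i\wedge(\alpha_i+\bar s_iq+\sum_jx_jL_{ji}/\ell_j)$. A bank that loses a fraction $v$ of its interbank claims thus defaults on the fraction

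$$
\varphi_i(v)=\frac{(a_iv-e_i)^+}{\ell_i}\in[0,1],\qquad e_i=\alpha_i+\bar s_iq+a_i-\ell_i,
$$

of its debt. The clearing equations become

$$
a_jv_j=\sum_iL_{ij}\varphi_i(v_i),\qquad j=1,\dots,n. \tag{1}
$$

The value of $v_j$ is immaterial when $a_j=0$. Note that $l_i\varphi_i$ is $\rho a_i$-Lipschitz.

**Lemma 2.** *Equation (1) has a solution $v^L\in[0,1]^n$, unique on the banks with $a_j>0$. It is continuous in $(L,\alpha,q)$ and nonincreasing in $\alpha$ and $q$. For every $v\in[0,1]^n$,*

$$
\sum_ja_j|v_j-v_j^L|\le\kappa\sum_j\Big|a_jv_j-\sum_iL_{ij}\varphi_i(v_i)\Big|. \tag{2}
$$

We call the last sum the *residual* of $v$. A *statistic* is a family $f=(f_i)$ in which $f_i:[0,1]\to\mathbb R$ is $a_i$-Lipschitz. Its value at a network is

$$
F(L)=\sum_if_i(v_i^L).
$$

Examples are the total shortfall $f_i=\ell_i\varphi_i$, the losses of outside creditors $f_i=b_i\varphi_i$, and the cash raised by forced sales,

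$$
c_i(v;q)=\bar s_iq\wedge\big(\ell_i-\alpha_i-a_i(1-v)\big)^+. \tag{3}
$$

The last is in general neither convex nor concave. A statistic can be negated or restricted to a group of banks.

### 2.3 The Duality Theorem

By (1), a lender's loss rate is an average of its borrowers' default rates. For any convex $\psi$, Jensen's inequality gives

$$
\sum_ja_j\psi(v_j^L)\le\sum_il_i\psi\big(\varphi_i(v_i^L)\big).
$$

Consequently

$$
F(L)\le D(\psi):=\sum_{i=1}^n\max_{v\in[0,1]}\Big\{f_i(v)+l_i\psi(\varphi_i(v))-a_i\psi(v)\Big\}. \tag{4}
$$

The network does not appear on the right. We may read $\psi(v)$ as the shadow price of a dollar of debt that loses the fraction $v$. Each bank is assigned its most damaging loss rate, after a charge for the claims that it absorbs and a credit for those that it issues. Let

$$
V(f)=\inf\{D(\psi):\ \psi\text{ convex and continuous on }[0,1]\}.
$$

**Theorem 3.** *Under Assumption 1, every statistic satisfies*

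$$
\max_{L\in\mathcal L}F(L)\ \le\ V(f)\ \le\ \max_{L\in\mathcal L}F(L)+43\kappa\Delta. \tag{5}
$$

*A network $L\in\mathcal L$ and a convex piecewise linear $\psi$ with $D(\psi)-F(L)\le44\kappa\Delta$ can be computed in polynomial time.*

The values of $F$ on $\mathcal L$ form an interval, because $F$ is continuous. Applying the theorem to $f$ and $-f$ shows that this interval is $[-V(-f),V(f)]$, up to $43\kappa\Delta$ at each end. The width $V(f)+V(-f)$ therefore measures how much bilateral data could matter.

Splitting each bank, and its term $f_i$, into $k$ equal copies leaves $V(f)$ and $\kappa$ unchanged and divides $\Delta$ by $k$. So $V(f)$ is exactly the limit of the worst case as $k\to\infty$.

The algorithm first lets each bank occupy several loss rates. Let $\mathcal G_N=\{0,1/N,\dots,1\}$ and

$$
h_{iv}(t)=a_i|v-t|-l_i|\varphi_i(v)-t|.
$$

Over probability distributions $\mu_i$ on $\mathcal G_N$ and $y\in\mathbb R$, consider

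$$
V_N=\max\ \sum_{i,v}\mu_{iv}f_i(v)-\kappa y\quad\text{s.t.}\quad\sum_{i,v}\mu_{iv}h_{iv}(t)\le y\ \text{ for all }t\in[0,1]. \tag{6}
$$

This is a finite linear program, since it suffices to impose the constraint at the points $v$ and $\varphi_i(v)$ with $v\in\mathcal G_N$.

> **A Reconstruction Algorithm with a Certificate**
>
> - Step 0. Solve (6) with $N=n$. The dual solution gives $\psi$.
> - Step 1. Round each $\mu_i$ to a single rate $v_i$ (Lemma 13).
> - Step 2. Minimize the residual of $v$ over nonnegative matrices with the observed row and column sums (Lemma 14).
> - Step 3. Remove the diagonal by exchanges between banks with neighboring default rates (Lemma 15).

### 2.4 Sharpness

For the total shortfall, the linear choice $\psi(v)=\kappa v$ gives $D(\psi)\le\kappa\sum_i(-e_i)^+$, because $\ell_i+\kappa l_i\le\kappa\ell_i$. This is a bound of the Glasserman–Young type. Even the best linear potential can miss the worst case by an amount proportional to $n$.

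**Example 4.** Let $0<r<1$ and $\bar s=0$. Take $k$ borrowers with $(a,l,b,\alpha)=(0,1,1,2-2r)$ and $k$ lenders with $(a,l,b,\alpha)=(1,0,1,r)$. Every lender loses exactly its net worth $r$, so the total shortfall is $2rk$ in every network. The potential $\psi(v)=(v-r)^+$ certifies this value. The best linear potential has slope $1-r$ and gives $2rk+r(1-r)k$. □

**Proposition 5.** *Consider the total shortfall, with $\kappa=2$ and no illiquid security.*

*(i) There are arbitrarily large systems with $V(f)-\max_LF(L)\ge\Delta/4$.*

*(ii) Computing $\max_LF(L)$ exactly is NP-hard.*

**Remark 1.** The constant 43 is not optimized, and the guarantee (5) is uninformative for a few large banks. Even there, (4) is a valid bound and the algorithm reports its actual gap $D(\psi)-F(L)$. Theorem 10(ii) covers arbitrary bank sizes.

## 3 General Model: Market Liquidity over an Unknown Network

### 3.1 The Prices Consistent with the Data

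Let $\bar S=\sum_i\bar s_i>0$. When $s$ units are sold, the price is $Q(s)$.

**Assumption 6.** $Q$ is continuous, positive and strictly decreasing on $[0,\bar S]$, and $Q(0)=1$.

This includes the exponential demand used in [8]. For $q$ between $\underline q=Q(\bar S)$ and 1, define

$$
C_L(q)=\sum_ic_i(v_i^L(q);q),\qquad M(q)=q\,Q^{-1}(q).
$$

These are the cash that the banks raise and the cash that the market supplies. The market-clearing equilibria of [8] correspond to the solutions of $C_L(q)=M(q)$. They are ordered by their prices, and the maximal equilibrium has the highest price. Put

$$
V^+(q)=V(c(\cdot\,;q)),\qquad V^-(q)=-V(-c(\cdot\,;q)),
$$

where the functions $\varphi_i$ are also evaluated at $q$.

**Theorem 7.** *Let Assumptions 1 and 6 hold. If $q$ is an equilibrium price of some $L\in\mathcal L$, then*

$$
V^-(q)\le M(q)\le V^+(q). \tag{7}
$$

*Conversely, if $q\in[\underline q,1]$ satisfies (7), then $|C_L(q)-M(q)|\le43\kappa\Delta$ for some $L\in\mathcal L$. If both inequalities in (7) have slack at least $43\kappa\Delta$, then $q$ is an exact equilibrium price of some $L\in\mathcal L$.*

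The two channels thus separate. Network uncertainty enters through the band $[V^-,V^+]$, which does not depend on $Q$. Market depth enters through the curve $M$. The possible prices are, up to the stated error, those at which the curve lies in the band.

### 3.2 Intervention Policies

A policy $(g,k)$ injects cash $k_i\ge0$ into bank $i$ as capital and offers to spend up to $g\ge0$ on the security at its market price. Its cost is $g+|k|$. Write $C_L^k$ for the cash raised when $\alpha$ is replaced by $\alpha+k$. The price now solves

$$
q=Q\big((C_L^k(q)-g)^+/q\big).
$$

Fix a target $p\in(\underline q,1]$. Let $B_{\rm all}(p)$ be the infimal cost of a policy under which, for every $L\in\mathcal L$, every equilibrium price is at least $p$. Let $B_{\max}(p)$ be the infimal cost when only the maximal equilibrium must meet the target. The first budget excludes self-fulfilling crashes as well as unavoidable ones. Write $Z_L=C_L-M$ for the excess supply, measured in cash.

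**Theorem 8.** *Under Assumptions 1 and 6,*

$$
B_{\rm all}(p)=\Big[\max_{q\in[\underline q,p]}\max_{L\in\mathcal L}Z_L(q)\Big]^+,\qquad
B_{\max}(p)=\Big[\max_{L\in\mathcal L}\min_{q\in[p,1]}Z_L(q)\Big]^+. \tag{8}
$$

*Neither infimum changes if capital injections are forbidden. Moreover,*

$$
B_{\rm all}(p)\le\Big[\sup_{q\in[\underline q,p]}\big(V^+(q)-M(q)\big)\Big]^+\le B_{\rm all}(p)+43\kappa\Delta. \tag{9}
$$

*If $sQ(s)$ is increasing, the two budgets coincide and are within $43\kappa\Delta$ of $[V^+(p)-M(p)]^+$.*

Theorem 10 of [8] shows that an infinitesimal purchase supports the price at least as well as an infinitesimal injection into a defaulting bank of a known network. The comparison here holds for interventions of any size and needs no bilateral data. It concerns the price only: an injection may still be better for repayments.

## 4 Several Scenarios and the Maximal Equilibrium

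In the formula for $B_{\max}$, the network is chosen before the price. We cannot simply use the worst network for each price, since these networks may be very different.

**Example 9.** Let $k$ be even and take $k$ banks of each of the following types.

| Type | $a$ | $l$ | $b$ | $\alpha$ | $\bar s$ |
|---|---|---|---|---|---|
| Failed borrower | 0 | 1 | 1 | 0 | 0 |
| Safe borrower | 0 | 1 | 1 | 2 | 0 |
| Lender A | 1 | 0 | 1 | 0 | 1 |
| Lender B | 1 | 0 | 1/2 | 0 | 1 |

The lenders' loss rates add up to $k$. For $q\ge1/2$, type A raises $q\wedge v$ and type B raises $(v-1/2)^+$. Sending all losses to type A gives $C_L(1)=k$. Giving rate $1/2$ to type A and rate 1 to half of type B gives $C_L(1/2)=3k/4$. Yet every network satisfies

$$
C_L(1)+C_L(1/2)\le\sum_A(v+\tfrac12)+\sum_Bv=3k/2.
$$

Every network therefore falls at least $k/8$ short of the worst case at one of the two prices. □

### 4.1 A Multivariate Duality

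Consider scenarios $\omega=1,\dots,d$, each with its own resources $\alpha^\omega$, price $q_\omega$ and statistic $f^\omega$. The network is common to all of them. For $v\in[0,1]^d$ write $\varphi_i(v)=(\varphi_i^\omega(v_\omega))_\omega$. Let $\Pi$ be a polytope of probability vectors, given by its vertices, and put

$$
G(L)=\min_{\pi\in\Pi}\sum_\omega\pi_\omega F^\omega(L).
$$

A single vector gives an expectation, and the whole simplex gives the minimum over scenarios. Define

$$
V_\Pi=\inf_{\pi\in\Pi,\ \Psi}\ \sum_i\max_{v\in[0,1]^d}\Big\{\sum_\omega\pi_\omega f_i^\omega(v_\omega)+l_i\Psi(\varphi_i(v))-a_i\Psi(v)\Big\}, \tag{10}
$$

where $\Psi$ ranges over continuous convex functions on $[0,1]^d$.

**Theorem 10.** *Let Assumption 1 hold in each scenario.*

*(i) For every integer $m\ge2$,*

$$
\max_{L\in\mathcal L}G(L)\le V_\Pi\le\max_{L\in\mathcal L}G(L)+\kappa\big(3T/m+10m^d\Delta\big).
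$$

*(ii) For all $\varepsilon>0$ and $d$, and arbitrary bank sizes, a network within $\varepsilon\kappa T$ of $\max_LG(L)$ can be computed in time $c(d,\varepsilon)$ times a fixed polynomial in the input length.*

The constant $c(d,\varepsilon)$ comes from enumerating the loss rates of the largest banks, and it is very large. Part (ii) should be read as a statement about complexity.

**Remark 2.** Suppose that the price is fixed and the shock depends on a random factor $\theta\in[0,1]^r$, with $\sum_i|\alpha_i(\theta)-\alpha_i(\theta')|\le\lambda\|\theta-\theta'\|_\infty$. By (2), the total shortfall is $\kappa\lambda$-Lipschitz in $\theta$, uniformly in $L$. Grouping $\theta$ into $O(\varepsilon^{-r})$ cells thus changes its expectation by at most $\varepsilon\kappa\lambda$. So Theorem 10 also covers expected shortfall under a fixed number of such factors.

### 4.2 Unavoidable Crashes

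Take the prices $q_\omega=p+(\omega-1)(1-p)/d$ as scenarios. Let $f_i^\omega=c_i(\cdot\,;q_\omega)-M(q_\omega)/n$, let $\Pi$ be the simplex, and denote the value (10) by $\Gamma_d$.

**Corollary 11.** *Under Assumptions 1 and 6, for all integers $d\ge1$ and $m\ge2$,*

$$
B_{\max}(p)\le\Gamma_d^+\le B_{\max}(p)+\bar S/d+\kappa\big(3T/m+10m^d\Delta\big).
$$

*For fixed $\varepsilon>0$, arbitrary bank sizes and given values $M(q_\omega)$, the budget $B_{\max}(p)$ can be computed within $\varepsilon(\bar S+\kappa T)$ in polynomial time.*

If $\Delta\le T/m^{m+1}$, the choice $d=m$ makes the error at most $(\bar S+13\kappa T)/m$. The formula is therefore asymptotically exact relative to $\bar S+T$ whenever $\Delta/T\to0$ and $\kappa$ is bounded. This holds uniformly over the demand functions in Assumption 6, however many equilibria they produce.

### 4.3 Many Scenarios

**Proposition 12.** *There is $\varepsilon_0>0$ with the following property. When a list of equally likely scenarios is part of the input, it is NP-hard to approximate the largest expected total shortfall over $\mathcal L$ within $\varepsilon_0T$. This holds with $\kappa=2$, $\Delta=3$ and no illiquid security.*

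Small banks therefore do not by themselves make the problem easy. The shocks must also have a restricted structure, such as few scenarios or few factors.

## 5 Conclusions

For a given shock and price, the bank totals constrain an additive Lipschitz risk statistic only through Jensen's inequality, up to $43\kappa\Delta$. This yields bounds on losses, fire-sale prices and intervention budgets that hold for all consistent networks and are nearly attained by one of them.

Several questions remain. Our errors are additive, and multiplicative guarantees would be preferable for mild shocks. Default costs and default counts break the Lipschitz property. Independent shocks to all banks fall outside Remark 2. Finally, supervisors often observe some large exposures, and it would be useful to know which such observations preserve the duality.

## A Proofs of Main Results

### A.1 Proofs for the Results in Section 2

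*Proof of Lemma 2.* On the coordinates with $a_j>0$, let $(\Phi v)_j=\sum_iL_{ij}\varphi_i(v_i)/a_j$. This map preserves the unit cube, and

$$
\sum_ja_j|(\Phi v)_j-(\Phi v')_j|\le\sum_il_i|\varphi_i(v_i)-\varphi_i(v_i')|\le\rho\sum_ia_i|v_i-v_i'|.
$$

The contraction principle gives existence, uniqueness and (2). Applying (2) to the solution for nearby data gives continuity. Monotonicity follows by iteration, since $\Phi$ is nondecreasing in $v$ and nonincreasing in $\alpha$ and $q$. □

Theorem 3 rests on three lemmas. Let $\mathcal X\supseteq\mathcal L$ be the set of nonnegative matrices with row sums $l$ and column sums $a$, with the diagonal unrestricted.

**Lemma 13.** *Let $\mu_1,\dots,\mu_n$ be probability distributions on a finite set $\mathcal G$. There are points $v_i\in\mathcal G$ with the following properties.*

*(i) Given numbers $f_i(v)$ and sequences $A_{iv}$ with $\|A_{iv}\|_1\le\eta$, where $\eta>0$, the points can be chosen so that*

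$$
\sum_if_i(v_i)\ge\sum_{i,v}\mu_{iv}f_i(v),\qquad\Big\|\sum_iA_{iv_i}-\sum_{i,v}\mu_{iv}A_{iv}\Big\|_\infty\le2\eta.
$$

*(ii) If $\mathcal G\subset[0,1]$, they can be chosen so that the first inequality in (i) holds and*

$$
E(t):=\sum_ih_{iv_i}(t)-\sum_{i,v}\mu_{iv}h_{iv}(t)
$$

*satisfies $|E(t)|\le39\Delta$ for all $t\in[0,1]$.*

*Proof.* (i) We use the iteration of Beck and Fiala. Let $\mathcal F$ be the set of pairs $(i,v)$ with $0<\mu_{iv}<1$, and suppose it is nonempty. At most $|\mathcal F|/2$ banks occur in $\mathcal F$. Call a coordinate $r$ *active* if $\sum_{\mathcal F}|A_{iv}(r)|>2\eta$. Fewer than $|\mathcal F|/2$ coordinates are active.

Keep the variables outside $\mathcal F$ fixed. Maximize $\sum\mu_{iv}f_i(v)$ over nonnegative values of the others, preserving each bank's total and each active coordinate of $\sum\mu_{iv}A_{iv}$. There are fewer than $|\mathcal F|$ equations, so an optimal vertex has a zero variable in $\mathcal F$. Move to this vertex and repeat until $\mathcal F$ is empty.

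The objective never decreases. A coordinate is unchanged while it is active. Once inactive it stays inactive, and its total later change is at most $2\eta$, because only the variables then in $\mathcal F$ can move, each by at most 1.

(ii) Let $\mathcal I_r$ be the dyadic subintervals of $[0,1]$ of length $2^{-r}$, and let $\Lambda_I$ be the tent function of height 1 on $I$. Every continuous $h$ has the uniformly convergent Faber–Schauder expansion

$$
h(t)=(1-t)h(0)+th(1)+\sum_{r\ge0}\sum_{I\in\mathcal I_r}\xi_I(h)\Lambda_I(t),
$$

where $\xi_I(h)$ is the value of $h$ at the midpoint of $I$ minus its average at the endpoints. Indeed, the partial sums are the dyadic linear interpolants of $h$.

For $h=|w-\cdot|$, at most one coefficient at level $r$ is nonzero, and its absolute value is at most $2^{-r}/2$. Hence

$$
\sum_{I\in\mathcal I_r}|\xi_I(h_{iv})|\le2^{-r}\Delta,\qquad|h_{iv}(0)|\le\Delta.
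$$

Let $A_{iv}$ consist of $h_{iv}(0)$ and all the numbers $2^{r/2}\xi_I(h_{iv})$ with $I\in\mathcal I_r$. Since $\sum_{r\ge0}2^{-r/2}=2+\sqrt2$, part (i) applies with $\eta=(3+\sqrt2)\Delta$. It gives $|E(0)|\le2\eta$ and $|\xi_I(E)|\le2\eta\,2^{-r/2}$ for $I\in\mathcal I_r$.

Moreover, $E(1)=-E(0)$, because $h_{iv}(0)+h_{iv}(1)=a_i-l_i$ does not depend on $v$. At any $t$, at most one tent per level is nonzero. Therefore

$$
|E(t)|\le2\eta\Big(1+\sum_{r\ge0}2^{-r/2}\Big)=2(3+\sqrt2)^2\Delta<39\Delta.\qquad\square
$$

**Lemma 14.** *For $u,v\in[0,1]^n$,*

$$
\min_{X\in\mathcal X}\sum_j\Big|a_jv_j-\sum_iX_{ij}u_i\Big|\le\max_{t\in[0,1]}\sum_i\big(a_i|v_i-t|-l_i|u_i-t|\big).
$$

*Proof.* By the minimax theorem, the left side equals

$$
\max_{\sigma\in[-1,1]^n}\Big\{\sum_ja_j\sigma_jv_j-\max_{X\in\mathcal X}\sum_{i,j}X_{ij}\sigma_ju_i\Big\}.
$$

Fix $\sigma$. By duality for the transportation problem, there is $y\in\mathbb R^n$ such that the inner maximum equals $\sum_ja_jy_j+\sum_il_i\psi(u_i)$, where $\psi(w)=\max_j(\sigma_jw-y_j)$. As $\sigma_jv_j-y_j\le\psi(v_j)$, the expression in braces is at most $\sum_ja_j\psi(v_j)-\sum_il_i\psi(u_i)$.

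The function $\psi$ is convex, piecewise linear and 1-Lipschitz. On $[0,1]$ it therefore equals a constant plus $\int|w-t|\,\nu(dt)$, where $\nu$ is the probability measure on $[0,1]$ with $2\nu([0,w])-1=\psi'(w+)$ for $w<1$. The constant cancels because $\sum a_j=\sum l_i$. Bounding the integral by the maximum over $t$ completes the proof. □

**Lemma 15.** *For $X\in\mathcal X$ and $u\in[0,1]^n$, one can compute $L\in\mathcal L$ such that*

$$
\sum_j\Big|\sum_i(L_{ij}-X_{ij})u_i\Big|\le4\Delta,\qquad\sum_{i,j}|L_{ij}-X_{ij}|\le4\operatorname{tr}X.
$$

*Proof.* Order the banks so that $u_1\le\dots\le u_n$. While two diagonal entries are positive, take the two with the smallest indices $i<j$. Move the amount $z=X_{ii}\wedge X_{jj}$ from $(i,i)$ and $(j,j)$ to $(i,j)$ and $(j,i)$. This preserves the margins, removes a diagonal entry, and contributes at most $2z(u_j-u_i)$ to the first sum.

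Fix $k$. An exchange with $i\le k<j$ occurs only when $i$ is the sole index in $\{1,\dots,k\}$ with a positive diagonal entry. All such exchanges thus use the same $i$, and their amounts total at most $\Delta$. The combined contribution is at most $2\Delta\sum_k(u_{k+1}-u_k)\le2\Delta$.

At most one positive diagonal entry $X_{ii}=z\le\Delta$ remains. Since $\mathcal L$ is nonempty, $a_i+l_i\le T$. So the entries outside row $i$ and column $i$ have total $T-a_i-l_i+z\ge z$. Take amounts totaling $z$ from such entries $(j,k)$, together with equal amounts from $(i,i)$, and move them to $(i,k)$ and $(j,i)$. This preserves the margins, clears the diagonal, and contributes at most $2z\le2\Delta$.

Each operation changes the matrix entries by at most four times the trace that it removes, which gives the second bound. □

*Proof of Theorem 3.* The first inequality is (4). For the second, the dual of (6) provides a finitely supported probability measure $\nu$ such that, with $\psi(w)=\kappa\int|w-t|\,\nu(dt)$,

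$$
V_N=\sum_i\max_{v\in\mathcal G_N}\{f_i(v)+l_i\psi(\varphi_i(v))-a_i\psi(v)\}.
$$

The expression in braces has Lipschitz constant at most $(1+\kappa\rho+\kappa)a_i=2\kappa a_i$. Every point of $[0,1]$ is within $1/(2N)$ of $\mathcal G_N$. Hence

$$
V(f)\le D(\psi)\le V_N+\kappa T/N. \tag{11}
$$

Let $(\mu,y)$ be optimal in (6). Lemma 13(ii) gives rates $v_i$ with $\sum_if_i(v_i)\ge V_N+\kappa y$ and $\max_t\sum_ih_{iv_i}(t)\le y+39\Delta$. Apply Lemmas 14 and 15 with $u_i=\varphi_i(v_i)$. We obtain $L\in\mathcal L$ for which $v$ has residual at most $y+43\Delta$. By (2),

$$
F(L)\ge\sum_if_i(v_i)-\kappa(y+43\Delta)\ge V_N-43\kappa\Delta. \tag{12}
$$

Combining (11) and (12) and letting $N\to\infty$ proves (5). The choice $N=n$ gives $D(\psi)-F(L)\le44\kappa\Delta$, since $T\le n\Delta$.

For the running time, only Lemma 13 needs comment. It has at most $n(N+1)$ iterations. Levels with $2^{r/2}\ge n(N+1)$ are never active, so only polynomially many coordinates are examined. The factors $2^{r/2}$ cancel from the equations, and the activity tests can be made exact by squaring. The right-hand side of each equation is its initial value minus the contribution of variables fixed at 0 or 1. Bit lengths therefore stay polynomial. □

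*Proof of Proposition 5.* Given $w_1,\dots,w_k>0$ with sum $W$, create for each $j$ three banks, with $(a,l,b,\alpha)$ equal to

$$
(w_j,0,w_j/2,0),\qquad(0,w_j/2,w_j/2,0),\qquad(0,w_j/2,w_j/2,w_j).
$$

The first is a lender, the second pays nothing, and the third pays in full. The lenders' losses can be any vector with $0\le z_j\le w_j$ and $\sum_jz_j=W/2$. The total shortfall is $W+\sum_j(z_j-w_j/2)^+$.

We have $(z-w/2)^+\le z/2$ on $[0,w]$, with equality only at the endpoints. The maximum is thus $5W/4$ exactly when the $w_j$ can be divided into two groups of equal sum. This is the NP-complete Partition problem, which proves (ii).

For (i), let all $w_j=1$ and let $k$ be odd. The convex objective is maximized at a vertex, where its value is $k+(k-1)/4$. Splitting every bank in half leaves $V(f)$ unchanged and makes $5k/4$ attainable. The gap is at least $1/4=\Delta/4$. □

### A.2 Proofs for the Results in Section 3

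*Proof of Theorem 7.* By continuity, $\{C_L(q):L\in\mathcal L\}$ is a compact interval. By Theorem 3 it lies in $[V^-(q),V^+(q)]$, and each of its endpoints is within $43\kappa\Delta$ of the corresponding bound. The price $q$ is an equilibrium of some network exactly when $M(q)$ lies in this interval. All three claims follow. □

**Lemma 16.** *For every $L$, the function $C_L$ is nondecreasing and $C_L^k\ge C_L-|k|$. Also, $Z_L(q')\ge Z_L(q)-\bar S(q'-q)$ for $q'\ge q$.*

*Proof.* Write $v=v^L$ and $R_i=\alpha_i+a_i(1-v_i)$. Considering separately $R_i\ge\ell_i$ and $R_i<\ell_i$ shows that $R_i+c_i=x_i+(R_i-\ell_i)^+$. Sum over $i$. By (1), interbank receipts cancel interbank payments, so

$$
C_L=\sum_ib_ix_i/\ell_i+\sum_i(R_i-\ell_i)^+-\sum_i\alpha_i.
$$

By Lemma 2, the first two sums are nondecreasing in $q$ and $\alpha$. This proves the first two claims. The last follows because $M(q')\le q'Q^{-1}(q)\le M(q)+\bar S(q'-q)$. □

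*Proof of Theorem 8.* Let $Z_L^k=C_L^k-M$. Under the policy $(g,k)$, a price $q<1$ is an equilibrium exactly when $Z_L^k(q)=g$. The price 1 is an equilibrium exactly when $Z_L^k(1)\le g$. Moreover, $Z_L^k$ is continuous and $Z_L^k(\underline q)\le0$. The intermediate value theorem gives two equivalences:

- All equilibrium prices are at least $p$ if and only if $Z_L^k<g$ on $[\underline q,p)$.
- Some equilibrium price is at least $p$ if and only if $\min_{[p,1]}Z_L^k\le g$.

With $k=0$, these give the values in (8) as the infimal budgets. By Lemma 16, if $(g,k)$ satisfies either condition, then so does $(g+|k|,0)$. Injections therefore cannot lower the cost. Theorem 3, applied at each price, gives (9).

If $sQ(s)$ is increasing, then $M$ is nonincreasing and $Z_L$ is nondecreasing. Both expressions in (8) then equal $[\max_LZ_L(p)]^+$, and Theorem 3 applies once more. □

### A.3 Proofs for the Results in Section 4

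Divide $[0,1]^d$ into $K=m^d$ cells of side $1/m$. Let $\mathcal G$ be the set of their centers, and let $[w]$ be the center of the cell containing $w$. Fix a set $H$ of banks that will be tracked individually. Let $\delta$ be the maximum of $a_i\vee l_i$ outside $H$, or 0 if $H$ contains every bank.

A *template* consists of distributions $\mu_i$ on $\mathcal G$, which are point masses for $i\in H$, and a flow $X$ from sending nodes to receiving nodes. Each of the two layers has one node for every point of $\mathcal G$ and one for every bank in $H$.

A bank $i\notin H$ in state $\gamma$ uses the sending node $[\varphi_i(\gamma)]$ and the receiving node $\gamma$. A bank in $H$ uses its own two nodes. In either case we call $[\varphi_i(\gamma)]$ and $\gamma$ the *positions* of the nodes, and write $\hat s$ and $\hat r$ for the positions of $s$ and $r$.

Bank $i$ in state $\gamma$ contributes $l_i\mu_i(\gamma)$ to the mass $\mathrm{out}(s)$ of its sending node, and $a_i\mu_i(\gamma)$ to the mass $\mathrm{in}(r)$ of its receiving node. We require that $X\ge0$ has these masses as its margins, that $X_{ii}=0$ for $i\in H$, and that

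$$
\sum_r\Big|\sum_sX_{sr}(\hat s-\hat r)_\omega\Big|\le\frac{3T}{2m}\qquad\text{for every }\omega. \tag{13}
$$

The *values* of the template are $\hat F^\omega=\sum_{i,\gamma}\mu_i(\gamma)f_i^\omega(\gamma_\omega)$.

**Lemma 17.** *From any template one can compute, in time polynomial in its size, a network $L\in\mathcal L$ with*

$$
|F^\omega(L)-\hat F^\omega|\le\kappa(2T/m+10K\delta)\qquad\text{for every }\omega.
$$

*Proof.* Keep $X$ and the states of $H$ fixed. Replace $\mu$ by a vertex of the polytope of distributions having the same $2K$ grid-node masses and the same $d$ values. At a vertex, the number $n_f$ of banks whose distribution is not a point mass is at most $2K+d$. Since $m^d\ge2d$, we have $n_f\le5K/2$. Choose $\gamma^i$ in the support of each $\mu_i$.

Discard nodes of zero mass. Let $\sigma_i(s)$ be bank $i$'s share of $\mathrm{out}(s)$, and let $\tau_j(r)$ be bank $j$'s share of $\mathrm{in}(r)$. Then

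$$
Y_{ij}=\sum_{s,r}\sigma_i(s)X_{sr}\tau_j(r)
$$

defines a matrix in $\mathcal X$. For $i\in H$ we have $Y_{ii}=0$. For $i\notin H$, the inequality $X_{sr}\le\mathrm{out}(s)$ gives $Y_{ii}\le\delta\sum_{r\in\mathcal G}\tau_i(r)$. Thus $\operatorname{tr}Y\le K\delta$.

Fix a scenario and work in its coordinate. We have

$$
a_j\gamma^j-\sum_iY_{ij}\varphi_i(\gamma^i)=\sum_{i,s,r}\sigma_i(s)X_{sr}\tau_j(r)\Big[(\gamma^j-\hat r)+(\hat r-\hat s)+(\hat s-\varphi_i(\gamma^i))\Big].
$$

Take absolute values and sum over $j$. The first term vanishes for banks $j$ with a point mass, so it contributes at most $n_f\delta$. The second contributes at most $3T/(2m)$, by (13). The third contributes at most $T/(2m)+n_f\delta$, since it is only a rounding error for banks $i$ with a point mass.

Lemma 15 gives $L\in\mathcal L$ with $\sum|L_{ij}-Y_{ij}|\le4K\delta$. The column sums agree and all rates lie in $[0,1]$, so the residual increases by at most $2K\delta$ in every scenario. Finally, $\sum_if_i^\omega(\gamma_\omega^i)$ differs from $\hat F^\omega$ by at most $n_f\delta$. By (2), the total error is at most

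$$
n_f\delta+\kappa(2T/m+2n_f\delta+2K\delta)\le\kappa(2T/m+10K\delta).\qquad\square
$$

*Proof of Theorem 10.* A *plan* consists of probability measures $\mu_i$ on $[0,1]^d$ and a random quadruple $(I,W,J,W')$. We require that $(I,W)$ has law $l_i\mu_i/T$, that $(J,W')$ has law $a_j\mu_j/T$, and that

$$
\mathbb E[\varphi_I(W)\mid J,W']=W'. \tag{14}
$$

Its values are $\sum_i\int f_i^\omega(v_\omega)\,\mu_i(dv)$.

Suppose that $\mu_i$ is a point mass for $i\in H$ and that $\mathbb P(I=J\in H)=0$. Round the states to $\mathcal G$. Let $X_{sr}/T$ be the probability that $I$ in state $[W]$ uses $s$ and $J$ in state $[W']$ uses $r$. By (14), the left side of (13) is at most

$$
T\,\mathbb E\big|([\varphi_I([W])]-\varphi_I(W))_\omega\big|+T\,\mathbb E\big|(W'-[W'])_\omega\big|\le\frac{(1+\rho)T}{2m}+\frac T{2m}.
$$

We have thus obtained a template, and its values are within $T/(2m)$ of those of the plan. Lemma 17 now gives a network whose values differ from those of the plan by at most

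$$
\kappa(3T/m+10K\delta). \tag{15}
$$

(i) Jensen's inequality in $\mathbb R^d$ gives $G(L)\le V_\Pi$, exactly as in (4).

For the converse, replace each maximum over $v$ in (10) by a maximum over probability measures $\mu_i$. These measures form a weakly compact convex set. The payoff is affine and continuous in $\mu$ and, separately, in $(\pi,\Psi)$. Sion's minimax theorem [19] therefore provides $\mu$ whose payoff is at least $V_\Pi$ for all $(\pi,\Psi)$. Taking $\Psi=0$, and then scaling an arbitrary $\Psi$, gives

$$
\min_{\pi\in\Pi}\sum_{\omega,i}\pi_\omega\int f_i^\omega\,d\mu_i\ge V_\Pi,\qquad\sum_ia_i\int\Psi\,d\mu_i\le\sum_il_i\int\Psi\circ\varphi_i\,d\mu_i
$$

for every continuous convex $\Psi$.

Strassen's theorem [20] states that two probability measures on a compact convex subset of $\mathbb R^d$ that are ordered in this way admit a martingale coupling. Hence there is a pair $(U,W')$ with $\mathbb E[U\mid W']=W'$, in which $U$ has the law required of $\varphi_I(W)$ and $W'$ has its required law. Conditionally independently, draw $(I,W)$ given $\varphi_I(W)=U$ and draw $J$ given $W'$. The result is a plan. Applying (15) with $H=\emptyset$ proves (i).

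(ii) Take $m=2\vee\lceil13/\varepsilon\rceil$ and

$$
H=\{i:\ a_i\vee l_i>T/m^{d+1}\}.
$$

Then $|H|\le2m^{d+1}$ and $K\delta\le T/m$. Enumerate the $K^{|H|}$ assignments of states to $H$. For each assignment, maximizing $\min_{\pi\in\Pi}\sum_\omega\pi_\omega\hat F^\omega$ over templates is a linear program. Apply Lemma 17 to the best template found.

An optimal network $L^*$ defines a plan: take $\mathbb P(I=i,J=j)=L^*_{ij}/T$ and let $W,W'$ be the vectors of loss rates of $I,J$ across scenarios. All its measures are point masses, and $I\ne J$. The best template therefore has objective at least $G(L^*)-T/(2m)$. The output is within $13\kappa T/m\le\varepsilon\kappa T$ of $G(L^*)$. □

*Proof of Corollary 11.* Every $q\in[p,1]$ lies at most $1/d$ above some $q_\omega$. Lemma 16 gives, for every $L$,

$$
\min_{[p,1]}Z_L\le\min_\omega Z_L(q_\omega)\le\min_{[p,1]}Z_L+\bar S/d.
$$

The middle expression is $G(L)$. Combine (8) with the two parts of Theorem 10, taking $d=\lceil1/\varepsilon\rceil$ for the algorithm. □

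*Proof of Proposition 12.* We use Petrank's theorem [18] on three-dimensional matching. The input is a family of triples on three disjoint sets of $k$ elements, with each element in at most three triples. For some constant $\eta_0>0$, it is NP-hard to distinguish families containing $k$ disjoint triples from those containing at most $(1-\eta_0)k$.

Each triple meets at most six others, so the family can be divided into seven matchings. Let $r$ be the least integer with $2^r>2(3k)^2$. For each matching, we assign distinct nonzero vectors $y_i\in\mathbb F_2^r$ to all $3k$ elements, so that three distinct vectors sum to zero exactly when their elements form a triple of that matching.

This can be done greedily. Let $\mathcal Z$ be the set of sums of at most two vectors already assigned, including 0. It has at most $(3k)^2$ members. For a new triple, choose $y\notin\mathcal Z$ and $y'\notin\mathcal Z\cup(y+\mathcal Z)$, and assign $y$, $y'$ and $y+y'$. For an unmatched element, choose any $y\notin\mathcal Z$. Neither step creates an unwanted zero sum.

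Create a borrower with $(a,l,b)=(0,1,1)$ for each element, and $k$ lenders with $(a,l,b,\alpha)=(3,0,1,0)$. A scenario is one of the seven matchings together with a vector $\theta\in\mathbb F_2^r$, so there are $O(k^2)$ scenarios. Borrower $i$ has $\alpha_i=0$ if $\langle\theta,y_i\rangle=0$, and $\alpha_i=2$ otherwise.

Each borrower fails with probability $1/2$, so the borrowers' expected shortfall is $3k$. Three distinct borrowers all fail with probability $1/8+1/56$ if they form a triple of the family, and with probability $1/8$ otherwise.

A lender that loses $z$ has shortfall $(z-2)^+$, so the expected shortfall is convex in $L$. It is maximized at a vertex of the transportation polytope $\mathcal L$. Vertices are integral and assign three borrowers to each lender, and a lender's shortfall is then the indicator that all three fail. The maximum is therefore

$$
3k+k/8+k^*/56,
$$

where $k^*$ is the largest number of disjoint triples in the family. Since $T=3k$, any $\varepsilon_0<\eta_0/336$ separates the two cases. □
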